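\documentclass{amsart}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{prb}{Problem}[section]
\newtheorem{rem}{Remark}[section]

\newcommand{\Jcal}{\mathcal{J}}
\newcommand{\SO}{\mathsf{SO}(3)}
\newcommand{\so}{\mathfrak{so}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\tp}{^{\mathsf T}}
\newcommand{\drm}{\mathrm{d}}
\newcommand{\Ad}{\mathrm{Ad}}
\newcommand{\ad}{\mathrm{ad}}
\newcommand{\head}[1]{\medskip\emph{\textbf{#1}}}

\begin{document}

\title[Optimality conditions for the discrete rigid body]{A single-multiplier proof of the corrected optimality conditions for the discrete rigid body}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We give a short proof of the necessary conditions, in corrected form, for the discrete minimum-torque problem of Bloch, Hussein, Leok and Sanyal. With the angular velocities as unknowns, the terminal attitude is the only constraint, and both costate sequences are given explicitly by the trajectory and one vector in $\RR^3$. The correction inserts the differential of the exponential map in one equation. The corrected conditions hold at every local minimizer, for all step sizes and boundary data. The same computation shows that the equations printed in arXiv:0712.4400 characterize stationarity under the formal rule of variation used there. An explicit example shows that they can fail at a global minimizer, so a correction is needed.
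\end{abstract}

\maketitle

\section{Introduction}

This paper concerns the problem of steering a rigid body between two given states, in a given number of time steps, with the least sum of squared control torques. The attitude is a matrix in $\SO$, and each step multiplies it by the exponential of the body angular velocity times the step size. The main theorem of Bloch, Hussein, Leok and Sanyal \cite[Theorem 3.1]{BHLS}, which continues the work in \cite{HLSB}, gives necessary conditions for this problem in terms of two sequences of costates.\footnote{All references to statements and equations of \cite{BHLS} are to the arXiv version.}

That theorem is false if it is read literally as a statement about minimizers. Its derivation varies $g=\exp(h\Omega)$ by the rule $\delta g=hg\,\delta\Omega$, which in general fails when $\Omega$ and $\delta\Omega$ do not commute. We therefore prove two statements by one computation. Theorem \ref{thm:main} is the original theorem with the differential of the exponential restored. It concerns the same problem and has no added hypothesis. Theorem \ref{thm:formal} says that the printed equations are equivalent to formal stationarity under the rule just mentioned, which includes what the derivation in \cite{BHLS} establishes. Proposition \ref{prop:example} gives a minimizer that violates the printed equations.

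Conditions of this kind have been derived in three ways. In \cite{BHLS}, and in \cite{LLM} for a different integrator, the kinematics and dynamics are appended to the cost with two multipliers per step. Attitudes, velocities and torques are then all varied, and the existence of the multipliers is taken for granted. A second way is through a discrete maximum principle \cite{PCB,KG,ACB}. These general theorems rest on the method of tents or on nonsmooth analysis, and an abnormal multiplier must still be dealt with afterwards. The third way, the shortest we know and the closest to ours, treats the problem as a higher-order discrete variational problem \cite{KM,CJM,JKM}. In \cite[\S4.1]{CJM}, for instance, one eliminates the torques, varies the attitudes, converts these variations into velocity variations by inverting the differential of the exponential (or of another retraction) at every step, and sums by parts.

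We take from \cite{KM,CJM} the elimination of the torques and the expression of the terminal condition as a product of the steps. However, we vary the velocities freely and apply Lagrange's rule to that one condition. Only two derivatives have to be computed. There are no attitude variations with their boundary conditions, no formula for an inverse differential, and no summation by parts. The recursion for the first costate just expresses a constant spatial vector in successive body frames. The ingredients are standard: multipliers for an endpoint map are basic in geometric control \cite{AS}, and our formula for the derivative of that map is the spatial Jacobian of robot kinematics \cite{MLS}. The only tools we quote are the derivative of the matrix exponential and the implicit function theorem. One further paragraph treats the trajectories at which the endpoint map is singular, where the third method does not apply. We have not seen that argument or the counterexample elsewhere.

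In Section \ref{sec:cont} we fix notation and, as motivation, run the argument in continuous time. In Section \ref{sec:form} we state the discrete problem, and Section \ref{sec:proof} contains the proof of the main theorem. In Section \ref{sec:printed} we obtain the equations as printed in \cite{BHLS} and give the counterexample.

\section{Continuous-Time Results}\label{sec:cont}

\subsection{Problem Formulation}

We identify $\so(3)$ with $\RR^3$ by $\hat xy=x\times y$, and $\so^*(3)$ with $\RR^3$ by the dot product, as in \cite[\S5]{BHLS}. For $g\in\SO$ we then have $g\hat xg\tp=(gx)^\wedge$ and
\[
[x,y]=\ad_xy=x\times y,\qquad \ad_x^*y=y\times x,\qquad \Ad_gx=\Ad^*_{g^{-1}}x=gx.
\]
We write $\exp(x)$ for the matrix exponential of $\hat x$. The inertia operator is a symmetric positive definite matrix $J$.

We will use the following fact from linear algebra, in which $L$ need not be onto.
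\begin{quote}
($*$) A linear functional vanishes on the kernel of a linear map $L$ with values in $\RR^3$ if and only if it equals $\mu\cdot L$ for some $\mu\in\RR^3$.
\end{quote}
Indeed, such a functional descends to the image of $L$, and can be extended from there to $\RR^3$. The converse is clear.

\begin{prb}\label{pb:cont}
Minimize $\Jcal=\frac12\int_0^T|\tau|^2\,\drm t$ over smooth curves $(R,\Omega,\tau)$ subject to
\begin{enumerate}
\item the \emph{dynamics} $\dot R=R\hat\Omega$ and $\dot M=M\times\Omega+\tau$, where $M=J\Omega$,
\item and \emph{boundary conditions} prescribing $R\in\SO$ and $\Omega$ at $t=0$ and $t=T$.
\end{enumerate}
\end{prb}

\subsection{Continuous-Time Necessary Conditions}

Take $\Omega$ as the unknown, so that $\tau=J\dot\Omega-J\Omega\times\Omega$ and $R$ is determined by $R(0)$. Let $\delta\Omega$ vanish at both ends. An integration by parts gives
\[
\delta\Jcal=\int_0^TG\cdot\delta\Omega\,\drm t,\qquad G=-J\dot\tau-J(\Omega\times\tau)+M\times\tau .
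\]
Since $\frac{\drm}{\drm t}(\delta R\,R\tp)=(R\,\delta\Omega)^\wedge$, we also have
\[
\delta R(T)\,R(T)\tp=\Big(\int_0^TR\,\delta\Omega\,\drm t\Big)^\wedge .
\]
Choose a smooth function $\rho$ with integral one that vanishes at both ends. The three variations $\rho R\tp e_i$ move $R(T)$ in independent directions. By the implicit function theorem, applied on their span together with $\delta\Omega$, every $\delta\Omega$ with $\int_0^T R\,\delta\Omega\,\drm t=0$ is tangent to a curve of admissible trajectories. At a minimizer $\delta\Jcal$ vanishes on all such variations, so ($*$) gives $G=R\tp\mu$ with $\mu$ constant. Setting $\Lambda_1=R\tp\mu$ and $\Lambda_2=\tau$ proves the next statement.

\begin{thm}\label{thm:cont}
Along every minimizer of Problem \ref{pb:cont} there are curves $\Lambda_1,\Lambda_2$ with
\[
\tau=\Lambda_2,\qquad \dot\Lambda_1=\ad^*_\Omega\Lambda_1,\qquad
\dot\Lambda_2=-J^{-1}\Lambda_1-\ad_\Omega\Lambda_2+J^{-1}\ad^*_{\Lambda_2}M .
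\]
\end{thm}

These are the known second-order Euler--Poincar\'e equations \cite{GHMRV,CJM} for this cost. They agree with \cite[Theorem 2.2]{BHLS} except for a curvature term, which we discuss in Remark \ref{rem:curv}. The discrete proof does not use Theorem \ref{thm:cont}.

\section{Discrete-Time Results}

\subsection{Problem Formulation}\label{sec:form}

Fix $h>0$ and an integer $N\ge3$.\footnote{For $N\le2$ no velocity is free and the equations involving $\Lambda^1$ are absent. Theorem \ref{thm:main} then only defines $\Lambda^2$ and asserts $\tau_0=\tau_N=0$, which is immediate.} The following is Problem 3.2 of \cite{BHLS}. We take its dynamics as given, and do not discuss their derivation from a variational principle.

\begin{prb}\label{pb:disc}
Minimize $\Jcal=\frac12\sum_{k=0}^N|\tau_k|^2$ over $R_k\in\SO$ and $\Omega_k,\tau_k\in\RR^3$ subject to
\begin{enumerate}
\item the \emph{discrete dynamics}
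\begin{equation}\label{eq:dyn}
\begin{aligned}
R_{k+1}&=R_kg_k, && k=0,\dots,N-1,\\
M_k&=\Ad^*_{g_k}(h\tau_k+M_{k-1}), && k=1,\dots,N-1,
\end{aligned}
\end{equation}
where $g_k=\exp(h\Omega_k)$ and $M_k=J\Omega_k$,
\item and the \emph{boundary conditions}
\begin{equation}\label{eq:bc}
R_0=R_0^*,\quad \Omega_0=\Omega_0^*,\quad R_N=R_N^*,\quad \Omega_{N-1}=\Omega_{N-1}^* .
\end{equation}
\end{enumerate}
\end{prb}

A trajectory satisfying \eqref{eq:dyn} and \eqref{eq:bc} is called \emph{admissible}.

The derivative of the matrix exponential is $\delta e^X=e^X\int_0^1e^{-sX}\,\delta X\,e^{sX}\,\drm s$ (see, for example, \cite[\S III.4]{HLW}). Hence
\begin{equation}\label{eq:dexp}
\delta g_k=h\,g_k\,(B_k\,\delta\Omega_k)^\wedge,\qquad B_k=\int_0^1\exp(-sh\Omega_k)\,\drm s .
\end{equation}
If $\Omega_k=0$, then $B_k=I$. Otherwise $B_k$ fixes $\Omega_k$ and acts on the plane $\Omega_k^\perp\cong\mathbb C$ as multiplication by $\int_0^1e^{-is\theta_k}\,\drm s$, where $\theta_k=h|\Omega_k|$. So $B_k$ is invertible unless $\theta_k$ is a positive multiple of $2\pi$. In that case we call the step a \emph{full turn}. For a full turn, $g_k=I$ and $B_k$ is the orthogonal projection onto the line through $\Omega_k$.

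\subsection{Discrete-Time Necessary Conditions}\label{sec:proof}

Consider a local minimizer. The torques $\tau_0$ and $\tau_N$ enter no constraint, so they vanish. The dynamics give
\begin{equation}\label{eq:elim}
h\tau_k=g_kJ\Omega_k-J\Omega_{k-1}\quad(1\le k\le N-1),\qquad R_N=R_0^*\,g_0g_1\cdots g_{N-1}.
\end{equation}
Thus $\Jcal$ is a smooth function of $\Omega_1,\dots,\Omega_{N-2}$, and the only constraint is $R_N=R_N^*$. Sums without limits will run over $k=1,\dots,N-2$. Define
\begin{equation}\label{eq:L2}
\Lambda_k^2=h^{-1}g_k\tp\tau_k,\qquad k=1,\dots,N-1 .
\end{equation}

\head{The Two Derivatives.}
Vary a single velocity $\Omega_k$. By \eqref{eq:dexp} and \eqref{eq:elim}, only two torques change:
\[
h\,\delta\tau_k=g_k\big(J\,\delta\Omega_k+h\,(B_k\,\delta\Omega_k)\times M_k\big),\qquad h\,\delta\tau_{k+1}=-J\,\delta\Omega_k .
\]
Taking dot products with $\tau_k/h$ and $\tau_{k+1}/h$, we find that the gradient of $\Jcal$ with respect to $\Omega_k$ is
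\begin{equation}\label{eq:G}
G_k=J\Lambda_k^2-Jg_{k+1}\Lambda_{k+1}^2+hB_k\tp(M_k\times\Lambda_k^2).
\end{equation}
Only one factor of $R_N$ changes, so
\begin{equation}\label{eq:end}
\delta R_N\,R_N\tp=R_k\,\delta g_k\,R_{k+1}\tp=h\,(R_{k+1}B_k\,\delta\Omega_k)^\wedge .
\end{equation}

\head{The Multiplier.}
We claim that
\begin{equation}\label{eq:stat}
\sum R_{k+1}B_k\,\delta\Omega_k=0\quad\Longrightarrow\quad\sum G_k\cdot\delta\Omega_k=0 .
\end{equation}
If at least one of $B_1,\dots,B_{N-2}$ is invertible, then by \eqref{eq:end} the map from velocities to $R_N$ is a submersion at the minimizer. The left side of \eqref{eq:stat} then describes the tangent space of the constraint set, and the claim follows. The remaining case is treated below.

By \eqref{eq:stat} and ($*$), there is a vector $\mu\in\RR^3$ such that
\begin{equation}\label{eq:L1}
G_k=B_k\tp\Lambda_k^1,\qquad\text{where}\quad\Lambda_k^1=R_{k+1}\tp\,\mu,\qquad k=1,\dots,N-2 .
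\end{equation}
Since $R_{k+1}=R_kg_k$, we also have $\Lambda_{k-1}^1=g_k\Lambda_k^1$. These are the two costate equations.

\head{The Case of Full Turns.}
It remains to prove \eqref{eq:stat} when all the steps $1,\dots,N-2$ are full turns. Write $\Omega_k=r_kn_k$ with $|n_k|=1$ and $hr_k\in\{2\pi,4\pi,\dots\}$. Then $R_1=\dots=R_{N-1}$, and the constraint is $g_1\cdots g_{N-2}=I$. The hypothesis of \eqref{eq:stat} reads $\sum a_kn_k=0$, where $a_k=n_k\cdot\delta\Omega_k$.

Turning $n_k$ with $r_k$ fixed keeps $g_k=I$, so $G_k$ is parallel to $n_k$. Hence $\sum G_k\cdot\delta\Omega_k$ depends only on the radial components $a_k$. It is therefore enough to find a smooth admissible curve through the minimizer whose velocity has these radial components. We may assume that some $a_j\ne0$. For $k\ne j$ put $\Omega_k^\epsilon=(r_k+\epsilon a_k)n_k$, so that $g_k^\epsilon=\exp(\epsilon ha_kn_k)$, and solve the constraint for $g_j^\epsilon$. This is a smooth curve through $I$ with velocity $-h\sum_{k\ne j}a_k\hat n_k=ha_j\hat n_j\neq0$. Dividing its logarithm by $\epsilon h$, we can write
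\[
g_j^\epsilon=\exp\big(\epsilon h\,a(\epsilon)\,n(\epsilon)\big),\qquad |n(\epsilon)|=1,\quad a(0)=a_j,\quad n(0)=n_j,
\]
with $a$ and $n$ smooth near $\epsilon=0$. Now $\Omega_j^\epsilon=(r_j+\epsilon a(\epsilon))\,n(\epsilon)$ satisfies $\exp(h\Omega_j^\epsilon)=g_j^\epsilon$, and its velocity at $\epsilon=0$ has radial component $a_j$. This proves \eqref{eq:stat}.

\medskip
Equations \eqref{eq:L2}, \eqref{eq:G} and \eqref{eq:L1} now give the main result.

\begin{thm}\label{thm:main}
For any step size and any boundary data, every local minimizer of Problem \ref{pb:disc} admits costates $\Lambda_k^1,\Lambda_k^2\in\RR^3$ such that, with $B_k$ as in \eqref{eq:dexp},
\begin{align}
0&=\Lambda_{k-1}^1-\Ad^*_{g_k^{-1}}\Lambda_k^1, && k=2,\dots,N-2,\label{eq:c1}\\
0&=-B_k\tp\Lambda_k^1+J\Lambda_k^2-J\,\Ad_{g_{k+1}}\Lambda_{k+1}^2\notag\\
&\qquad+hB_k\tp[M_k,\Lambda_k^2], && k=1,\dots,N-2,\label{eq:c2}\\
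\tau_k&=h\,\Ad_{g_k}\Lambda_k^2, && k=1,\dots,N-1.\label{eq:c3}
\end{align}
The minimizer also satisfies \eqref{eq:dyn}, \eqref{eq:bc} and
\[
R_1=R_0^*\exp(h\Omega_0^*),\qquad R_{N-1}=R_N^*\exp(-h\Omega_{N-1}^*),\qquad\tau_0=\tau_N=0 .
\]
\end{thm}

The formulas for $R_1$ and $R_{N-1}$ are just the first and last kinematic equations in \eqref{eq:dyn}.

\begin{rem}
The case of full turns can arise only if $R_0^*\exp(h\Omega_0^*)=R_N^*\exp(-h\Omega_{N-1}^*)$. For all other boundary data, and whenever $h|\Omega_k|<2\pi$ for some $1\le k\le N-2$, the proof ends with \eqref{eq:L1}.
\end{rem}

\section{Formal Variations and the Printed Conditions}\label{sec:printed}

The statement printed as \cite[Theorem 3.1]{BHLS} is Theorem \ref{thm:main} with every $B_k$ replaced by $I$. That is, \eqref{eq:c2} is replaced by
\begin{equation}\label{eq:printed}
0=-\Lambda_k^1+J\Lambda_k^2-J\,\Ad_{g_{k+1}}\Lambda_{k+1}^2+h[M_k,\Lambda_k^2],\qquad k=1,\dots,N-2 .
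\end{equation}

\subsection{Formal Stationarity}

The variations used in \cite[equations (22) and (23)]{BHLS} are
\begin{equation}\label{eq:formal}
\delta g_k=h\,g_k\,(\delta\Omega_k)^\wedge,\qquad h\,\delta\Omega_k=W_{k+1}-g_k\tp W_k,
\end{equation}
where $W_0=W_1=W_{N-1}=W_N=0$ and the other $W_k\in\RR^3$ are arbitrary. The variations $\delta\tau_1,\dots,\delta\tau_{N-1}$ are computed from the dynamics by these rules, while $\delta\tau_0$ and $\delta\tau_N$ are free. Call an admissible trajectory \emph{formally stationary} if $\sum_{k=0}^N\tau_k\cdot\delta\tau_k=0$ for all such variations.

The second rule in \eqref{eq:formal} says that $hR_{k+1}\delta\Omega_k=R_{k+1}W_{k+1}-R_kW_k$. So it produces exactly the sequences with $\delta\Omega_0=\delta\Omega_{N-1}=0$ and $\sum R_{k+1}\delta\Omega_k=0$. The first rule is \eqref{eq:dexp} with $I$ in place of $B_k$, and leads to \eqref{eq:G} with the same replacement. Formal stationarity therefore means that $\tau_0=\tau_N=0$ and that \eqref{eq:stat} holds with $I$ in place of $B_k$ throughout. By ($*$), the latter is equivalent to \eqref{eq:L1} with that replacement. Finally, \eqref{eq:c1} says exactly that $R_{k+1}\Lambda_k^1$ is independent of $k$, and \eqref{eq:c3} is \eqref{eq:L2}. This proves the printed theorem in its formal sense, together with a converse.

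\begin{thm}\label{thm:formal}
An admissible trajectory of Problem \ref{pb:disc} is formally stationary if and only if $\tau_0=\tau_N=0$ and there are $\Lambda_k^1,\Lambda_k^2$ satisfying \eqref{eq:c1}, \eqref{eq:c3} and \eqref{eq:printed}.
\end{thm}

\subsection{A Counterexample}

Minimizers need not be formally stationary. Let $J=I$, $N\ge4$ and $0<h\le\frac12$. Consider the trajectory with $R_0=I$, $\tau_0=\tau_N=0$ and
\[
\Omega_k=e_1+kh\,e_2,\qquad k=0,\dots,N-1,
\]
and take its own end values as the boundary data. Since $g_k$ fixes $\Omega_k$, equation \eqref{eq:elim} becomes $h\tau_k=\Omega_k-\Omega_{k-1}$ for every admissible trajectory. All of them therefore satisfy $\tau_1+\dots+\tau_{N-1}=(N-1)e_2$. Ours has $\tau_1=\dots=\tau_{N-1}=e_2$, so by strict convexity of the cost in the torques it is the unique global minimizer.

Suppose that \eqref{eq:c3} and \eqref{eq:printed} hold along it. Then $\Lambda_k^2=h^{-1}g_k\tp e_2$ and
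\[
h\Lambda_k^1=\big((I+h\hat\Omega_k)\,g_k\tp-I\big)\,e_2 .
\]
The matrix on the right annihilates $\Omega_k$, and acts on $\Omega_k^\perp\cong\mathbb C$ as multiplication by $(1+i\theta_k)e^{-i\theta_k}-1$, where $\theta_k=h\sqrt{1+k^2h^2}$. The component of $e_2$ in that plane has length $|\Omega_k\times e_2|/|\Omega_k|=h/\theta_k$. Hence
\[
|\Lambda_k^1|^2=\frac{|1+i\theta_k-e^{i\theta_k}|^2}{\theta_k^2}
=\Big(\frac{1-\cos\theta_k}{\theta_k}\Big)^2+\Big(\frac{\theta_k-\sin\theta_k}{\theta_k}\Big)^2 .
\]
The functions $1-\cos\theta$ and $\theta-\sin\theta$ vanish at $0$ and are nonnegative and strictly convex on $[0,\pi/2]$. So both quotients are nonnegative and strictly increasing on $(0,\pi/2]$. As $0<\theta_1<\theta_2<\pi/2$, we get $|\Lambda_1^1|<|\Lambda_2^1|$. But \eqref{eq:c1} with $k=2$ requires $|\Lambda_1^1|=|\Lambda_2^1|$. We have shown the following.

\begin{prop}\label{prop:example}
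Let $J=I$, $N\ge4$ and $0<h\le\frac12$. There are boundary data for which Problem \ref{pb:disc} has a unique global minimizer, and no $\Lambda_k^1,\Lambda_k^2$ satisfy the printed conditions \eqref{eq:c1}, \eqref{eq:c3} and \eqref{eq:printed} along it.
\end{prop}

As a check on Theorem \ref{thm:main}, note that $hB_k\tp\hat\Omega_k=g_k-I$. In the example, \eqref{eq:G} therefore gives $hG_k=g_k\tp e_2-e_2+(g_k-I)g_k\tp e_2=0$, and the corrected conditions hold with $\mu=0$.

\begin{rem}\label{rem:curv}
In the same way, $\Omega=e_1+te_2$ and $\tau=e_2$ give a minimizer of Problem \ref{pb:cont} with $J=I$. The first and third equations of Theorem \ref{thm:cont}, which also appear in \cite[Theorem 2.2]{BHLS}, force $\Lambda_1\equiv0$. The equation for $\dot\Lambda_1$ in \cite{BHLS} has an additional curvature term, which here equals $\frac14(e_2\times\Omega)\times\Omega\ne0$. That term must therefore be omitted.
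\end{rem}

\section{Conclusion}

In terms of the velocities, the discrete minimum-torque problem has a single constraint, with values in $\SO$. One costate is a rotated and rescaled torque, and the other is the multiplier of that constraint seen from the body frame. This gives the conditions of \cite{BHLS}, with the factors $B_k$ restored, at every local minimizer. Without these factors the same equations describe the formally stationary trajectories, which need not include the minimizer.

\end{document}
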